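\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=3cm,bottom=3cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\balpha}{{\boldsymbol{\alpha}}}
\newcommand{\bbeta}{{\boldsymbol{\beta}}}
\newcommand{\halpha}{{\hat{\boldsymbol{\alpha}}}}
\newcommand{\tgv}{\mathrm{TGV}^{2}}
\newcommand{\mse}{\mathrm{MSE}}
\newcommand{\ut}{u_{true}}
\newcommand{\Aad}{\mathcal{A}_{ad}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\err}{\mathsf{e}}

\title[Distributed TGV parameters without ground truth]{The Price of Selecting Distributed Parameters of Total Generalized Variation without Ground Truth}
\author{Claude}
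\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Spatially varying parameters of Total Generalized Variation (TGV) are either trained on the clean image or selected from the noisy data alone. We quantify the worst-case loss of the second approach. Consider periodic $N\times N$ images with values in $[0,1]$ and white Gaussian noise of known standard deviation $\sigma\in[1/N,1]$. For any $\Lambda>1$, we give a statistics-based bilevel scheme whose mean squared error is at most $\Lambda$ times that of the best parameters whose logarithms have $H^{1}$ seminorm at most $B\ge1$, plus $O(\sigma B\log^{2}N/N)$. The competing parameters may depend on the clean image and on the noise, and $B$ need not be known. For anisotropic TGV and $B$ between a constant and $\sigma N$, we show that every denoising method needs a remainder of order $\sigma B/N$, for any fixed $\Lambda$. We also determine the rate for $W^{1,p}$ parameters, $1\le p<2$, up to logarithms. The upper bound holds for isotropic TGV too, and for linear forward operators if the error is measured in data space. It concerns a global minimizer of the bilevel problem; no efficient algorithm is claimed.
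\end{abstract}

\maketitle

\section{Introduction}

This work is concerned with the choice of the positive weight functions $\balpha=(\alpha_{0},\alpha_{1})$ in the reconstruction problem
\begin{equation}\label{lower}
\text{minimize}\quad \frac12\|Tu-f\|^{2}+\tgv_{\balpha}(u)\quad\text{over }u\in U:=\RR^{\Omega},
\end{equation}
where the discrete Total Generalized Variation is
\begin{equation}\label{tgv}
\tgv_{\balpha}(u)=\min_{w\in U^{2}}\ \sum_{x\in\Omega}\alpha_{1}(x)|Du(x)-w(x)|_{r^{\ast}}+\alpha_{0}(x)|Ew(x)|_{r^{\ast}}.
\end{equation}
Throughout, $\Omega=(\ZZ/N\ZZ)^{2}$ is a periodic pixel grid, $N\ge4$ is a power of two, and $\|\cdot\|$ is the Euclidean norm. The operators $D$ and $E$ are the finite difference gradient and symmetrized gradient of Section \ref{sec:dual}, and $1/r+1/r^{\ast}=1$ with $1\le r\le\infty$. We call the cases $r=2$ and $r=\infty$ isotropic and anisotropic, respectively. The operator $T:U\to U$ is linear, and
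\[
f=T\ut+\eta,\qquad \eta\sim\mathcal N(0,\sigma^{2}I),
\]
with $\sigma$ known. We write $u_{\balpha}$ for a solution of \eqref{lower} and set
\[
\mse(u)=N^{-2}\|Tu-T\ut\|^{2}.
\]
In denoising ($T=Id$), minimizing the MSE is the same as maximizing the peak signal-to-noise ratio (PSNR).

The TGV functional is due to Bredies, Kunisch and Pock \cite{BKP}. Bilevel methods for choosing its parameters, or those of Total Variation (TV), are of two kinds. The first kind minimizes the distance to a known clean image; see \cite{DSV} for scalar parameters and \cite{CDS,DFFI} for distributed ones. The second kind uses only the data and the statistics of the noise. Hinterm\"uller, Papafitsoros, Rautenberg and Sun \cite{HPRS}, building on \cite{HR,HRWL}, select $H^{1}$ weights for TGV by keeping localized residuals inside a variance corridor. Related schemes appear in \cite{PPRV,PCL}. The objective in \cite{HPRS} is supported by an experiment with scalar parameters, in which its minimizer lies near the maximizer of the PSNR. This raises the question that we study here: \emph{can distributed parameters chosen from the noisy image alone do as well as those chosen with the ground truth?}

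To make the question precise, we measure the regularity of the weights by
\[
[\balpha]_{p}=\Big(N^{p-2}\sum_{i=0}^{1}\sum_{k=1}^{2}\sum_{x\in\Omega}|D_{k}\log\alpha_{i}(x)|^{p}\Big)^{1/p},\qquad 1\le p\le2.
\]
This is the discrete $W^{1,p}$ seminorm of $\log\balpha$ on the unit square. It is unchanged when $\alpha_{0}$ and $\alpha_{1}$ are multiplied by constants, so it does not depend on the mesh size convention in \eqref{tgv}. For weights with a positive lower bound, as in \cite{HPRS}, the $H^{1}$ norm controls $[\balpha]_{2}$. We impose only the very wide box constraint
\[
\Aad=\{\balpha:\ e^{-N}\le\alpha_{0},\alpha_{1}\le e^{N}\}.
\]
The benchmark is the error of the weights trained on the very pair $(\ut,f)$ at hand,
\[
\mse^{\ast}_{p,B}=\inf\{\mse(u_{\balpha}):\ \balpha\in\Aad,\ [\balpha]_{p}\le B\}.
\]
For $T=Id$ and a factor $\Lambda>1$, we define the \emph{price} of not knowing the ground truth as
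\begin{equation}\label{price}
\mathcal P_{\Lambda}(p,B)=\inf_{\hat u}\ \sup_{\ut\in[0,1]^{\Omega}}\EE\big[\mse(\hat u)-\Lambda\,\mse^{\ast}_{p,B}\big].
\end{equation}
The infimum runs over all denoising methods, that is, all measurable and possibly randomized functions of $f$.

Our main result, Theorem \ref{thm:price}, determines this price for anisotropic TGV. If $1<p\le2$, $\sigma\le1$ and $B_{0}\le B\le\sigma N$, then
\begin{equation}\label{main}
c\,\rho_{p}(B)\le\mathcal P_{\Lambda}(p,B)\le C\rho_{p}(B)\log^{2}N,
\qquad
\rho_{p}(B):=\sigma^{2}\Big(\frac{B}{\sigma N}\Big)^{\frac{2p}{p+2}},
\end{equation}
where $c,C,B_{0}>0$ depend only on $p$ and $\Lambda$. The case $p=1$ holds with further logarithms. For $H^{1}$ weights the rate is $\rho_{2}(B)=\sigma B/N$.

The upper bound is attained by a bilevel scheme which knows neither $p$ nor $B$. It holds for every $r$ and, in data space, for every $T$ (Theorem \ref{thm:upper}). The main point is that a relative increase of the weights by at most $\delta$ raises the root mean squared error by a small fraction of itself plus, essentially, $O(\delta)$. The scheme therefore pays about as much as if it had to denoise the map $\log\balpha$ itself. As a consequence, in denoising with fixed $\sigma$ and $B$, it loses $o(1)$ dB against all trained $H^{1}$ weights with $\max\alpha_{0}=o(\sqrt N/\log N)$, uniformly over images (Corollary \ref{cor:psnr}).

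The lower bound shows that $H^{1}$ regularity alone does not stop trained weights from carrying much information about the clean image. Along a diagonal edge, single pixels can be moved from one side to the other without changing the anisotropic perimeter. A very shallow groove in $\alpha_{1}$ then dictates the position of the edge pixel by pixel, although the data cannot reveal it reliably. In this way trained weights in a fixed, sufficiently large $H^{1}$ ball beat every method without ground truth by any prescribed number of decibels on some image (Theorem \ref{thm:lower}). A scalar $\alpha_{0}$ suffices, which is the setting of most experiments in \cite{HPRS}.

Comparisons with an ideal choice of parameters have a long history in statistics. They are well understood for wavelet shrinkage \cite{DJ} and for affine estimators \cite{Kneip,Bellec}. For nonlinear methods, the closest result known to us is that of Bellec and Zhang \cite{BZ}, who analyze selection among finitely many Lipschitz estimators by Stein's unbiased risk estimate. The oracle inequalities for TV in \cite{HuRi} concern a prescribed scalar parameter and compare with an approximation functional, rather than with the error of the best weights. We are not aware of earlier bounds for \eqref{price}.

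Several of our tools are borrowed. The splitting of $f$ into two independent copies comes from \cite{Tian,OLT,R2R}, complexity penalties from \cite{BBM}, and adaptive dyadic approximation from \cite{BS}. Dyadic weights for TV and TGV were used with ground truth in \cite{DFFI}. Bounding a denoising error by the distance from the noise to a subdifferential is a device used in \cite{OH}.

\subsection*{The structure of the paper}
Section \ref{sec:dual} collects what we need about the dual form of \eqref{lower} and its dependence on the weights. Section \ref{sec:bilevel} presents the bilevel scheme and proves the upper bound. Section \ref{sec:lower} contains the lower bound and the proof of \eqref{main}. The construction of one dual field is deferred to Appendix \ref{app}.

\section{The dual form of the lower level problem}\label{sec:dual}

\subsection{Notation}
With $e_{1},e_{2}$ the coordinate vectors, let
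\[
D_{k}u(x)=u(x+e_{k})-u(x),\qquad D=(D_{1},D_{2}),\qquad (Ew)_{kl}=-\tfrac12(D_{k}^{\ast}w_{l}+D_{l}^{\ast}w_{k}).
\]
Adjoints refer to the Euclidean inner product, so $D_{k}^{\ast}u(x)=u(x-e_{k})-u(x)$. The norms $|\cdot|_{r}$ act entrywise on vectors and matrices. Inequalities between weights hold at every pixel and for both components. We put $g=T\ut$. Unless stated otherwise, $C$ denotes an absolute constant which may change from line to line.

\subsection{The residual as a projection}
The functional \eqref{tgv} is a seminorm. Its dual ball in data space is
\[
K_{\balpha}=\{z\in U:\ \langle z,Tu\rangle\le\tgv_{\balpha}(u)\text{ for all }u\in U\}.
\]
This set is closed and convex, contains $0$, grows with $\balpha$, and satisfies $K_{s\balpha}=sK_{\balpha}$ for $s>0$. The next fact is standard.

\begin{proposition}\label{prop:proj}
Problem \eqref{lower} with any datum $y\in U$ in place of $f$ has a solution $u$. The vector $v=v_{\balpha}(y):=Tu$ is unique, and $z=y-v$ is the projection of $y$ onto $K_{\balpha}$. In particular,
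\begin{equation}\label{opt}
z\in K_{\balpha},\qquad \langle z,v\rangle=\tgv_{\balpha}(u),\qquad \langle v,z'-z\rangle\le0\quad\text{for all }z'\in K_{\balpha}.
\end{equation}
The map $v_{\balpha}$ is nonexpansive and $v_{\balpha}(0)=0$.
\end{proposition}

\begin{proof}
The objective is invariant under translations by $\ker T\cap\ker\tgv_{\balpha}$ and coercive on a complement of this space, so a solution exists. The optimality condition $T^{\ast}z\in\partial\tgv_{\balpha}(u)$ gives the first two relations in \eqref{opt}. They imply the third, which characterizes the projection. The identity minus a projection onto a closed convex set is nonexpansive.
\end{proof}

For the lower bound we will estimate errors by constructing dual fields.

\begin{proposition}\label{prop:cert}
Let $T=Id$, $r=\infty$ and $\alpha_{0}\ge N^{2}\max\alpha_{1}$. Suppose that $q\in U^{2}$ satisfies
\[
\sum_{x}q(x)=0,\qquad |q|_{\infty}\le\alpha_{1},\qquad \langle q,D\ut\rangle=\sum_{x}\alpha_{1}(x)|D\ut(x)|_{1}.
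\]
Then $\|u_{\balpha}-\ut\|\le\|\eta-D^{\ast}q\|$.
\end{proposition}

\begin{proof}
The difference operators commute. Hence, for $w$ with zero mean,
\[
\|Ew\|^{2}=\frac12\sum_{k,l}\|D_{k}^{\ast}w_{l}\|^{2}+\frac12\|D_{1}w_{1}+D_{2}w_{2}\|^{2}\ge2\sin^{2}(\pi/N)\|w\|^{2}\ge\frac{8}{N^{2}}\|w\|^{2}.
\]
As $q$ has zero mean, there is a symmetric matrix field $\phi$ with $E^{\ast}\phi=q$ and $\|\phi\|\le N\|q\|/\sqrt8\le N^{2}\max\alpha_{1}$. In particular, $|\phi|_{\infty}\le\alpha_{0}$. The identity
\[
\langle q,Du\rangle=\langle q,Du-w\rangle+\langle\phi,Ew\rangle
\]
shows that $z:=D^{\ast}q\in K_{\balpha}$. Taking $w=0$ in \eqref{tgv} gives $\langle z,\ut\rangle\ge\tgv_{\balpha}(\ut)$. Thus $z$ is the projection of $\ut+z$ onto $K_{\balpha}$, that is, $v_{\balpha}(\ut+z)=\ut$. The claim follows because $v_{\balpha}$ is nonexpansive.
\end{proof}

\subsection{Dependence on the weights}
Part (i) below is a form of the classical monotonicity of proximal gradient steps in the step size; compare \cite[Chapter 10]{Beck}.

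\begin{proposition}\label{prop:weights}
Let $\balpha,\bbeta$ be positive weights.
\begin{enumerate}
\item[(i)] For every $\zeta\in U$ and $s\ge1$,
\[
\|v_{\balpha}(g+\zeta)-g\|\le\|v_{s\balpha}(g+s\zeta)-g\|\le s\|v_{\balpha}(g+\zeta)-g\|.
\]
\item[(ii)] If $\balpha\le\bbeta\le(1+\delta)\balpha$, then
\[
\|v_{\bbeta}(f)-v_{\balpha}(f)\|^{2}\le\delta\,\tgv_{\balpha}(u_{\balpha})\le\delta\big(\langle\eta,g\rangle+\|\eta-g\|\,\|v_{\balpha}(f)-g\|\big).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Put $h=v_{\balpha}(g+\zeta)-g$ and $h_{s}=v_{s\balpha}(g+s\zeta)-g$. Both $z=\zeta-h$ and $z_{s}=\zeta-h_{s}/s$ belong to $K_{\balpha}$. By \eqref{opt},
\[
\langle g+h,z_{s}-z\rangle\le0,\qquad\langle g+h_{s},z-z_{s}\rangle\le0.
\]
Adding these gives $\langle h_{s}-h,h_{s}-sh\rangle\le0$. By the Cauchy--Schwarz inequality, $(\|h_{s}\|-\|h\|)(\|h_{s}\|-s\|h\|)\le0$.

(ii) We omit the argument $f$ and put $z_{\balpha}=f-v_{\balpha}$, $z_{\bbeta}=f-v_{\bbeta}$. Since $z_{\balpha}\in K_{\bbeta}$ and $z_{\bbeta}\in(1+\delta)K_{\balpha}$, the relations \eqref{opt} yield
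\[
\|v_{\bbeta}-v_{\balpha}\|^{2}=\langle v_{\bbeta},z_{\balpha}-z_{\bbeta}\rangle+\langle v_{\balpha},z_{\bbeta}-z_{\balpha}\rangle\le0+\delta\,\tgv_{\balpha}(u_{\balpha}).
\]
With $h=v_{\balpha}-g$, they also give
\[
\tgv_{\balpha}(u_{\balpha})=\langle\eta-h,g+h\rangle=\langle\eta,g\rangle+\langle\eta-g,h\rangle-\|h\|^{2}.\qedhere
\]
\end{proof}

The first inequality in (ii) is only a H\"older estimate of order $1/2$ in $\delta$. The second shows that its constant is small whenever $\balpha$ reconstructs well. This is why no regularity of $\ut$ will be needed.

\section{A bilevel optimization scheme}\label{sec:bilevel}

\subsection{Dyadic weights}
Identify $\Omega$ with $\{0,\dots,N-1\}^{2}$. A \emph{dyadic partition} is obtained from $\Omega$ by repeatedly splitting a square into four equal squares. Let $\mathcal D\subset\Aad$ be the finite set of weights whose values lie in
\[
\{e^{j/N^{2}}:\ j\in\ZZ,\ |j|\le N^{3}\}.
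\]
For $\bbeta\in\mathcal D$, let $n(\bbeta)$ be the least number of squares in a dyadic partition such that $\bbeta$ is constant on each square. A partition into $n$ squares is described by a tree with fewer than $2n$ nodes, using one bit per node. Therefore
\begin{equation}\label{count}
\#\{\bbeta\in\mathcal D:\ n(\bbeta)=n\}\le4^{n}(3N^{3})^{2n}\le N^{9n}.
\end{equation}

\begin{lemma}\label{lem:approx}
Let $\balpha\in\Aad$, $1\le p\le2$ and $N^{-2}\le\delta\le1$. There is $\bbeta\in\mathcal D$ with $\balpha\le\bbeta\le(1+7\delta)\balpha$ and
\[
n(\bbeta)\le1+C(\log N)^{1+p}N^{2}\Big(\frac{[\balpha]_{p}}{N\delta}\Big)^{p}.
\]
\end{lemma}

\begin{proof}
Let $L=\log_{2}N$. For a function $\varphi$ and a dyadic square $Q$ of side $S\ge2$, write $\varphi_{Q}$ for its mean on $Q$, and $\|D\varphi\|_{p,Q}$ for the $\ell^{p}$ norm of its differences inside $Q$. The spectral gap of the $S\times S$ grid is $4\sin^{2}(\pi/(2S))\ge4/S^{2}$. For a child $Q'$ of $Q$ this gives
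\[
|\varphi_{Q'}-\varphi_{Q}|\le\frac2S\|\varphi-\varphi_{Q}\|_{\ell^{2}(Q)}\le\|D\varphi\|_{2,Q}\le\|D\varphi\|_{p,Q}.
\]
Descending to single pixels, we find that the oscillation of $\varphi$ on $Q$ is at most $2L\|D\varphi\|_{p,Q}$.

Starting from $\Omega$, split a square whenever $\log\alpha_{0}$ or $\log\alpha_{1}$ oscillates on it by more than $\delta$. Squares of equal size are disjoint, so at most $(2L/\delta)^{p}N^{2-p}[\balpha]_{p}^{p}$ of each size are split. There are $L$ sizes that can be split, and each split adds three squares. On each final square, let $\beta_{i}$ be the smallest allowed value that is at least the maximum of $\alpha_{i}$ there. Then $\balpha\le\bbeta\le e^{2\delta}\balpha\le(1+7\delta)\balpha$.
\end{proof}

\subsection{The upper level objective}
Fix $0<\epsilon\le1/4$. Draw $\xi\sim\mathcal N(0,\sigma^{2}I)$ independently of $f$, and set
\[
f^{+}=f+\sqrt\epsilon\,\xi,\qquad f^{-}=f-\xi/\sqrt\epsilon,\qquad s=\sqrt{1+\epsilon}.
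\]
The noises $\eta^{\pm}=f^{\pm}-g$ are jointly Gaussian and uncorrelated, hence independent. Their variances per pixel are $s^{2}\sigma^{2}$ and $s^{2}\sigma^{2}/\epsilon$. With $\lambda=4000\,\epsilon^{-2}\sigma^{2}\log N$, our bilevel problem is
\begin{equation}\label{bilevel}\tag{$\mathbb P$}
\left\{
\begin{aligned}
&\text{minimize}\quad J(\bbeta):=\|Tu-f^{-}\|^{2}+\lambda\,n(\bbeta)\quad\text{over }\bbeta\in\mathcal D,\\
&\text{subject to}\quad u\in\operatorname*{argmin}_{u'\in U}\ \frac12\|Tu'-f^{+}\|^{2}+\tgv_{s\bbeta}(u').
\end{aligned}\right.
\end{equation}
Let $\halpha$ be a minimizer, with ties broken in a fixed order. The reconstruction is $u_{\halpha}$, the solution of the original problem \eqref{lower} with the original datum $f$.

The split is known to estimate the risk at the raised noise level $s\sigma$; see \cite{OLT}. We have raised the weights by the same factor, so that Proposition \ref{prop:weights}(i) takes us back to the level $\sigma$. From now on we write
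\[
\err(\balpha)=\|v_{\balpha}(f)-g\|=N\sqrt{\mse(u_{\balpha})}.
\]

\begin{proposition}\label{prop:select}
With probability at least $1-12N^{-11}$, every $\bbeta\in\mathcal D$ satisfies
\begin{equation}\label{sandwich}
(1-2\epsilon)\err(\bbeta)^{2}\le J(\bbeta)-\|\eta^{-}\|^{2}\le(1+2\epsilon)\err(\bbeta)^{2}+2\lambda\,n(\bbeta),
\end{equation}
and consequently
\begin{equation}\label{select}
\err(\halpha)^{2}\le(1+8\epsilon)\err(\bbeta)^{2}+4\lambda\,n(\bbeta).
\end{equation}
\end{proposition}

\begin{proof}
We use Gaussian concentration \cite[Theorem 5.6]{BLM}: a $1$-Lipschitz function of an $\mathcal N(0,\sigma^{2}I)$ vector exceeds its mean by more than $\sigma\sqrt{2t}$ with probability at most $e^{-t}$.

Fix $\bbeta$, and put $t=20\,n(\bbeta)\log N$, $\kappa=\sigma\sqrt t$ and
\[
\err=\err(\bbeta),\qquad \err'=\|v_{\bbeta}(g+\eta^{+}/s)-g\|,\qquad h=v_{s\bbeta}(f^{+})-g.
\]
The numbers $\err$ and $\err'$ are values of the same $1$-Lipschitz function at two $\mathcal N(0,\sigma^{2}I)$ vectors. Hence $|\err-\err'|\le3\kappa$, except with probability $4e^{-t}$. Since $h$ is independent of $\eta^{-}$, we also have $2|\langle\eta^{-},h\rangle|\le4\kappa\|h\|/\sqrt\epsilon$, except with probability $2e^{-t}$. By \eqref{count}, these probabilities sum over $\mathcal D$ to at most $6\sum_{n\ge1}N^{-11n}\le12N^{-11}$.

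Suppose that both estimates hold. Proposition \ref{prop:weights}(i) gives $\err'\le\|h\|\le s\err'$, and therefore
\[
\big|\|h\|-\err\big|\le\tfrac12\epsilon\,\err+5\kappa.
\]
Now $J(\bbeta)-\lambda n(\bbeta)-\|\eta^{-}\|^{2}=\|h\|^{2}-2\langle\eta^{-},h\rangle$. This differs from $\err^{2}$ by at most
\begin{align*}
\big(\tfrac12\epsilon\,\err+5\kappa\big)\big(\tfrac52\err+5\kappa\big)+\frac{4\kappa}{\sqrt\epsilon}\big(\tfrac32\err+5\kappa\big)
&\le\frac54\epsilon\,\err^{2}+\frac{21\kappa\,\err+45\kappa^{2}}{\sqrt\epsilon}\\
&\le2\epsilon\,\err^{2}+\frac{200\kappa^{2}}{\epsilon^{2}}=2\epsilon\,\err^{2}+\lambda\,n(\bbeta).
\end{align*}
This is \eqref{sandwich}. Combining it with $J(\halpha)\le J(\bbeta)$ and $\epsilon\le1/4$ gives \eqref{select}.
\end{proof}

\subsection{Comparison with trained weights}

\begin{theorem}\label{thm:upper}
Let $1\le r\le\infty$, let $T:U\to U$ be linear, and suppose that $\|T\ut\|\le N$, $N^{-1}\le\sigma\le1$ and $0<\epsilon\le1/4$. With probability at least $1-N^{-8}$, the solution $\halpha$ of \eqref{bilevel} satisfies
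\begin{equation}\label{oracle}
\mse(u_{\halpha})\le(1+14\epsilon)\,\mse(u_{\balpha})+\frac{C}{\epsilon^{3}}\Big(\rho_{p}([\balpha]_{p})\log^{2}N+\frac{\sigma^{2}\log N}{N^{2}}\Big)
\end{equation}
simultaneously for all $\balpha\in\Aad$ and all $p\in[1,2]$.
\end{theorem}

\begin{proof}
Each of the bounds
\[
\langle\eta,g\rangle\le\sigma N\sqrt{22\log N},\qquad\|\eta\|\le\sigma\big(N+\sqrt{22\log N}\big)
\]
fails with probability at most $N^{-11}$. We work on the event where both hold together with \eqref{select}. Its probability is at least $1-14N^{-11}\ge1-N^{-8}$, and it does not depend on $\balpha$ or $p$.

Let $N^{-2}\le\delta\le1$ and take $\bbeta$ from Lemma \ref{lem:approx}. Since $\|\eta-g\|\le CN$, Proposition \ref{prop:weights}(ii) gives
\[
\|v_{\bbeta}(f)-v_{\balpha}(f)\|^{2}\le C\delta N\big(\err(\balpha)+\sigma\sqrt{\log N}\big).
\]
By the triangle inequality and Young's inequality,
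\begin{align*}
\err(\bbeta)^{2}&\le(1+\epsilon)\err(\balpha)^{2}+C\epsilon^{-1}\delta N\big(\err(\balpha)+\sigma\sqrt{\log N}\big)\\
&\le(1+2\epsilon)\err(\balpha)^{2}+C\epsilon^{-3}\delta^{2}N^{2}+\sigma^{2}\log N.
\end{align*}
We insert this and the bound on $n(\bbeta)$ into \eqref{select}. As $(1+8\epsilon)(1+2\epsilon)\le1+14\epsilon$, we obtain
\[
\mse(u_{\halpha})\le(1+14\epsilon)\mse(u_{\balpha})+\frac{C}{\epsilon^{3}}\Big(\delta^{2}+\sigma^{2}(\log N)^{2+p}\Big(\frac{[\balpha]_{p}}{N\delta}\Big)^{p}+\frac{\sigma^{2}\log N}{N^{2}}\Big).
\]
Put $\delta_{0}=\rho_{p}([\balpha]_{p})^{1/2}\log N$, so that the second term in the parentheses equals $\delta_{0}^{2+p}\delta^{-p}$. If $\delta_{0}\le1$, choose $\delta=\max(\delta_{0},N^{-2})$ and use $N^{-4}\le\sigma^{2}N^{-2}$. If $\delta_{0}>1$, then \eqref{oracle} follows from
\begin{equation}\label{crude}
\err(\halpha)\le\|f\|+\|g\|\le\|\eta\|+2N.\qedhere
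\end{equation}
\end{proof}

Since \eqref{oracle} holds for all weights at once, $\balpha$ may be chosen after seeing $\ut$ and $\eta$. Scalar weights have $[\balpha]_{p}=0$. Thus the automatically selected distributed parameters match the best scalar pair in $\Aad$ up to the factor $1+14\epsilon$ and a remainder of order $\epsilon^{-3}\sigma^{2}\log N/N^{2}$.

An upper bound on $\alpha_{0}$ keeps the error of every admissible pair away from zero. This turns \eqref{oracle} into a statement about the PSNR alone.

\begin{corollary}\label{cor:psnr}
Let $T=Id$, and fix $r\in[1,\infty]$, $\sigma\in(0,1]$ and $p\in[1,2]$. Suppose that $B_{N}\ge1$ and $a_{N}\ge\sigma$ satisfy
\[
\omega_{N}:=a_{N}^{2}(B_{N}/N)^{\frac{2p}{p+2}}\log^{2}N\to0\qquad\text{as }N\to\infty,
\]
and use $\epsilon=\omega_{N}^{1/4}$ in \eqref{bilevel}. Then, with probability tending to one uniformly over $\ut\in[0,1]^{\Omega}$,
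\[
\mse(u_{\halpha})\le\big(1+C_{\sigma}\omega_{N}^{1/4}\big)\inf\{\mse(u_{\balpha}):\ \balpha\in\Aad,\ [\balpha]_{p}\le B_{N},\ \alpha_{0}\le a_{N}\},
\]
where $C_{\sigma}$ depends only on $\sigma$.
\end{corollary}

\begin{proof}
For an integer $1\le\nu\le N/4$, let $\Pi$ be the orthogonal projection onto the real trigonometric polynomials of degree at most $\nu$ in each variable. Their space has dimension $(2\nu+1)^{2}$. For $v$ in this space and $\alpha_{0}\le a_{N}$, the choice $w=Dv$ gives
\[
\tgv_{\balpha}(v)\le2a_{N}N\|EDv\|\le C_{0}a_{N}\nu^{2}N^{-1}\|v\|,
\]
with an absolute constant $C_{0}\ge2$. Since $f-u_{\balpha}\in K_{\balpha}$, it follows that $\|\Pi(f-u_{\balpha})\|\le C_{0}a_{N}\nu^{2}/N$.

Take $\nu=\lfloor\sigma N/(2C_{0}a_{N})\rfloor$. This tends to infinity because $a_{N}=o(\sqrt N)$, so $\|\Pi\eta\|\ge\sigma\nu$ with probability tending to one. On that event, all the weights in question satisfy
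\[
\err(\balpha)\ge\|\Pi\eta\|-\|\Pi(f-u_{\balpha})\|\ge\sigma\nu/2,
\]
and hence $\mse(u_{\balpha})\ge\sigma^{4}/(Ca_{N}^{2})$. The remainder in \eqref{oracle} is therefore at most $C_{\sigma}\epsilon^{-3}\omega_{N}\mse(u_{\balpha})$.
\end{proof}

\section{A lower bound for arbitrary denoising methods}\label{sec:lower}

In this section $T=Id$ and $r=\infty$. We set
\[
B_{\ast}=B\quad\text{if }1<p\le2,\qquad B_{\ast}=B/\log^{2}N\quad\text{if }p=1.
\]

\begin{theorem}\label{thm:lower}
Let $T=Id$, $r=\infty$, $1\le p\le2$ and $\Lambda\ge1$. There are $c>0$ and $B_{0}\ge1$, depending only on $p$ and $\Lambda$, with the following property. If $\sigma\le1$ and $B_{0}\le B_{\ast}\le\sigma N$, then there are a finite set $\mathcal U\subset[0,1]^{\Omega}$ and a number $\tau\ge c\,\rho_{p}(B_{\ast})$ such that:
\begin{enumerate}
\item[(i)] Every denoising method $\hat u$ has $\EE\,\mse(\hat u)\ge2\tau$ for some $\ut\in\mathcal U$.
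\item[(ii)] For every $\ut\in\mathcal U$ there is a deterministic $\balpha\in\Aad$, with $\alpha_{0}$ constant and $[\balpha]_{p}\le B$, such that $\EE\,\mse(u_{\balpha})\le\tau/\Lambda$.
\end{enumerate}
\end{theorem}

The construction involves two constants. First an integer $\ell_{0}\ge2$ will be chosen large, and we write $S_{0}=2^{\ell_{0}}$. Then $c_{1}\in(0,1/(8S_{0})]$ will be chosen small. The constant $B_{0}\ge S_{0}/c_{1}$ is chosen last.

\subsection{The test images}
We label the pixel $x=(x_{1},x_{2})$ by $(d,j)=(x_{1}+x_{2},x_{2})$ modulo $N$. In these coordinates,
\begin{equation}\label{shear}
D_{1}u(d,j)=u(d+1,j)-u(d,j),\qquad D_{2}u(d,j)=u(d+1,j+1)-u(d,j).
\end{equation}
A \emph{line} is the set of pixels with a given value of $d$. Put
\[
G=\lfloor1/\sigma\rfloor,\qquad\mu_{0}=c_{1}\Big(\frac{B_{\ast}}{\sigma N}\Big)^{\frac{2p}{p+2}}.
\]
Since $2p/(p+2)\le1$ and $B_{\ast}\le\sigma N$, we have $\mu_{0}N/G\ge c_{1}B_{\ast}\ge S_{0}$. Let $M$ be the largest multiple of $S_{0}$ not exceeding $\mu_{0}N/G$, and set
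\begin{equation}\label{mu}
m=MG,\qquad\mu=m/N\in[\mu_{0}/2,\mu_{0}].
\end{equation}

A \emph{step} consists of two consecutive lines. A \emph{ramp} consists of $G$ steps, with a \emph{band} of $S_{0}$ lines between any two successive steps. The total width of $M$ ramps is a multiple of $S_{0}$ and is at most $2mS_{0}\le N/4$. We place $M$ ramps around the torus and divide the remaining lines into $M$ \emph{plateaus} that separate them. The widths of the plateaus are multiples of $S_{0}$, as equal as possible. Since $N/(4M)\ge2S_{0}$, each width is at least
\begin{equation}\label{width}
\frac{N}{2M}-S_{0}\ge\frac{N}{4M}\ge\max\Big(2S_{0},\frac{1}{8\sigma\mu}\Big).
\end{equation}

The images in $\mathcal U$ are constant between successive steps. As $M$ is even, we may give the plateaus the values $0$ and $G\sigma\le1$ alternately. The ramps then rise and fall alternately, by $\sigma$ at each step. Consider a step with lines $d_{0}-1$ and $d_{0}$, and let $b$ and $b'=b\pm\sigma$ be the values before and after it. The pixels $(d_{0},j)$ with $j$ divisible by $4$ are called \emph{free}, and each of them may take either value $b$ or $b'$. All other pixels of the step take the value $b$. There are $mN/4$ free pixels, and $\mathcal U$ consists of the resulting $2^{mN/4}$ images.

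\subsection{The weights and the dual field}
Fix $\ut\in\mathcal U$, and call a pixel $x$ \emph{flat} if $D\ut(x)=0$. All pixels outside the steps are flat. Let $t(d)$ be the cyclic distance from $d$ to the nearest line of a step, and put
\[
\psi(d)=\big(\log_{2}(S_{0}+t(d))\big)^{2}.
\]
The following lemma says that a small field on the flat pixels absorbs nearly all of the noise. For large $\ell_{0}$, what remains is much less than $\sigma^{2}$ per free pixel. The proof is in Appendix \ref{app}.

\begin{lemma}\label{lem:flow}
There are an absolute constant $C_{1}$ and a field $\tilde q\in U^{2}$, depending on $\ut$ and $\eta$, which vanishes at all non-flat pixels and satisfies
\[
\sum_{x}\tilde q(x)=0,\qquad|\tilde q(d,j)|_{\infty}\le C_{1}\sigma\psi(d),\qquad\EE\|\eta-D^{\ast}\tilde q\|^{2}\le C_{1}\ell_{0}^{4}2^{-\ell_{0}}\sigma^{2}mN.
\]
\end{lemma}

For a number $A>0$ to be fixed shortly, define
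\begin{equation}\label{weights}
\alpha_{1}=A+C_{1}\sigma\,\psi\,\mathbf 1_{\mathrm{flat}},\qquad\alpha_{0}=N^{2}\max\alpha_{1}.
\end{equation}

\begin{lemma}\label{lem:seminorm}
There is $C_{2}\ge1$, depending only on $p$ and $\ell_{0}$, such that the choice
\begin{equation}\label{A}
A=C_{2}\,\frac{\sigma N}{B_{\ast}}\,\mu^{1/p}
\end{equation}
gives $[\balpha]_{p}\le B$. If $B_{0}$ is large enough, then also $\balpha\in\Aad$.
\end{lemma}

\begin{proof}
We have $|D_{k}\log\alpha_{1}|\le C_{1}\sigma A^{-1}|D_{k}(\psi\mathbf 1_{\mathrm{flat}})|$. There are $3m$ lines $d$ for which $d$ or $d+1$ belongs to a step, and on them the last factor is at most $(\ell_{0}+1)^{2}$. On any other line it is at most $C\log(S_{0}+t)/(S_{0}+t)$, where $t=t(d)\ge1$. Each such value of $t$ occurs on at most $2m$ lines. Therefore
\[
[\balpha]_{p}^{p}\le C\mu\Big(\frac{\sigma N}{A}\Big)^{p}\bigg(\ell_{0}^{2p}+\sum_{t=1}^{N}\Big(\frac{\log(S_{0}+t)}{S_{0}+t}\Big)^{p}\bigg).
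\]
The sum is bounded in terms of $p$ if $p>1$, and by $C\log^{2}N$ if $p=1$. This proves the first claim.

Since $1/N\le\mu\le1$ and $1\le\sigma N/B_{\ast}\le N$, we have $1/N\le A\le C_{2}N$. Both weights thus lie between $1/N$ and $CC_{2}N^{3}$. The second claim follows from $N\ge B_{0}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(i) Draw $\ut$ uniformly from $\mathcal U$. The values at the free pixels are independent, and each of them influences only the observation at its own pixel. Hence any method has an average squared error of at least $c_{0}\sigma^{2}$ at each free pixel. Here
\[
c_{0}=\EE\operatorname{Var}(X\mid X+Z)>0,
\]
where $X$ is uniform on $\{0,1\}$ and $Z$ is an independent standard normal variable. The average of $\EE\,\mse(\hat u)$ over $\mathcal U$ is therefore at least $c_{0}\sigma^{2}\mu/4$. This proves (i) with
\[
\tau=c_{0}\sigma^{2}\mu/8\ge c_{0}c_{1}\rho_{p}(B_{\ast})/16.
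\]

(ii) Take the weights \eqref{weights} with $A$ as in \eqref{A}. Let $a(d)=A$ on rising ramps and $a(d)=-A$ on falling ramps, and interpolate linearly across the plateaus. Put
\[
q^{0}(d,j)=(a(d),a(d)),\qquad q=q^{0}+\tilde q.
\]
We check the hypotheses of Proposition \ref{prop:cert}. The function $a$ sums to zero on every plateau, and the contributions of the ramps cancel in pairs. Thus $\sum_{x}q(x)=0$. At a flat pixel, $|q|_{\infty}\le A+C_{1}\sigma\psi=\alpha_{1}$. At any other pixel, $q=q^{0}$ and $\alpha_{1}=A$. Both entries of $D\ut$ lie in $\{0,\sigma\}$ on a rising ramp and in $\{0,-\sigma\}$ on a falling one. Hence $q\cdot D\ut=\alpha_{1}|D\ut|_{1}$ everywhere.

By \eqref{shear} and \eqref{width},
\[
|D^{\ast}q^{0}(d,j)|=2|a(d)-a(d-1)|\le32A\sigma\mu.
\]
Moreover, \eqref{mu} and \eqref{A} give
\[
A^{2}\mu=C_{2}^{2}\Big(\frac{\sigma N}{B_{\ast}}\Big)^{2}\mu^{1+2/p}\le C_{2}^{2}c_{1}^{1+2/p}.
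\]
Proposition \ref{prop:cert} and Lemma \ref{lem:flow} now yield
\begin{align*}
\EE\,\mse(u_{\balpha})&\le2N^{-2}\big(\EE\|\eta-D^{\ast}\tilde q\|^{2}+\|D^{\ast}q^{0}\|^{2}\big)\\
&\le\big(2C_{1}\ell_{0}^{4}2^{-\ell_{0}}+2048\,C_{2}^{2}c_{1}^{1+2/p}\big)\sigma^{2}\mu.
\end{align*}
Choose $\ell_{0}$, and then $c_{1}$, so that each term in the last parentheses is at most $c_{0}/(16\Lambda)$. The right-hand side is then at most $\tau/\Lambda$. Finally choose $B_{0}\ge S_{0}/c_{1}$ as in Lemma \ref{lem:seminorm}.
\end{proof}

\subsection{The price of not knowing the ground truth}

\begin{theorem}\label{thm:price}
Let $T=Id$, $r=\infty$, $1\le p\le2$ and $\Lambda>1$. There are constants $c,C>0$ and $B_{0}\ge1$, depending only on $p$ and $\Lambda$, such that
\[
c\,\rho_{p}(B_{\ast})\le\mathcal P_{\Lambda}(p,B)\le C\rho_{p}(B)\log^{2}N
\]
whenever $\sigma\le1$ and $B_{0}\le B_{\ast}\le\sigma N$. The upper bound is achieved by the scheme \eqref{bilevel}, and it holds for all $r\in[1,\infty]$, $B\ge1$ and $\sigma\in[1/N,1]$.
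\end{theorem}

\begin{proof}
For any method, Theorem \ref{thm:lower} provides an image on which the expectation in \eqref{price} is at least $2\tau-\tau$. This is the lower bound.

For the upper bound, apply Theorem \ref{thm:upper} with $\epsilon=\min(1/4,(\Lambda-1)/14)$. By \eqref{crude}, which holds for every realization, $\mse(u_{\halpha})$ has a bounded second moment. By the Cauchy--Schwarz inequality, the exceptional event therefore contributes at most $CN^{-4}$ to its expectation. It remains to note that $N^{-4}\le\sigma^{2}N^{-2}\le\rho_{p}(B)$.
\end{proof}

\noindent
\emph{Remark}: Theorems \ref{thm:upper}, \ref{thm:lower} and \ref{thm:price} also hold for weighted TV. The upper bound uses only that the regularizer is a seminorm which is increasing and positively homogeneous in the weights. The field $q$ in the lower bound is also a dual field for anisotropic TV.

\section{Conclusion}

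For anisotropic TGV denoising, we have determined up to logarithms the worst-case price of choosing Sobolev-regular parameters without ground truth, in the range of Theorem \ref{thm:price}. For $H^{1}$ parameters it is $\sigma B/N$. When the error of the trained parameters is well above this level, including the logarithmic factor, a statistics-based bilevel scheme nearly reproduces it. At this level, trained parameters can be better than any method that sees only the data, including the corridor scheme of \cite{HPRS}.

Some questions remain open. Our lower bound uses the flat faces of the $\ell^{1}$ norm, and the price for isotropic TGV may be smaller than the upper bound proved here. Problem \eqref{bilevel} is a large combinatorial search. We have not optimized its constants or tested it numerically, and we do not know whether the same guarantee can be reached in polynomial time. Finally, we make no claim on whether the corridor objective attains the optimal rate, or on errors in image space when $T\ne Id$.

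\appendix

\section{Proof of Lemma \ref{lem:flow}}\label{app}

We partition $\Omega$ into cells and construct the field separately on each of them. The two grid edges from $x$ to $x+e_{1}$ and $x+e_{2}$ are said to be \emph{owned} by $x$.

\medskip\noindent
\emph{Step 1: squares.} We first cut each plateau into bands. Let $W\ge2S_{0}$ be its width, and let $\nu\ge1$ be the largest integer with $2(2^{\nu}-1)S_{0}\le W$. Starting from each end, lay bands of widths $S_{0},2S_{0},\dots,2^{\nu-1}S_{0}$. The width left in the middle is a multiple of $S_{0}$ smaller than $2^{\nu+1}S_{0}$, and we cut it according to its binary expansion. Each plateau then contains at most three bands of each width $2^{\ell}$, $\ell\ge\ell_{0}$.

Every band, including those within ramps, has a width $2^{\ell}\le S_{0}+t(d)$ for all of its lines $d$. Thus $\ell^{2}\le\psi$ on it. A band next to a step has $\ell=\ell_{0}$. In the coordinates $(d,j)$, we cut each band of width $2^{\ell}$ into $N2^{-\ell}$ squares $Q$ of side $2^{\ell}$, and write $\ell(Q)=\ell$. There are fewer than $m$ bands within ramps and $M\le m$ plateaus, so
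\begin{equation}\label{squares}
\sum_{Q}\ell(Q)^{4}\le4mN\sum_{\ell\ge\ell_{0}}\ell^{4}2^{-\ell}\le CmN\ell_{0}^{4}2^{-\ell_{0}}.
\end{equation}

\medskip\noindent
\emph{Step 2: cells.} Consider a step with lines $d_{0}-1,d_{0}$ and values $b,b'$. We join each of its pixels $y$ to a pixel $\pi(y)$ of an adjacent band, by a path of at most two edges owned by flat pixels.
\begin{itemize}
\item A pixel $(d_{0}-1,j)$ is joined to the flat pixel $(d_{0}-2,j)$.
\item A pixel $(d_{0},j)$ with value $b'$ is itself flat, and is joined to $(d_{0}+1,j)$.
\item Let $(d_{0},j)$ have value $b$. At most one of $(d_{0},j\pm1)$ is free. By \eqref{shear}, at least one of $(d_{0}-1,j)$ and $(d_{0}-1,j-1)$ is therefore flat. We go to that pixel and continue as in the first case.
\end{itemize}
At most three paths end at any pixel or use any edge. Set $\pi(y)=y$ for pixels in bands, and define the cell $\hat Q=\pi^{-1}(Q)$. The cells partition $\Omega$, and $\#\hat Q\le4\,\#Q$. For $y\in\hat Q\setminus Q$, its path defines a field $q_{y}$, supported on flat pixels of $\hat Q$, with
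\[
D^{\ast}q_{y}=\mathbf 1_{\{y\}}-\mathbf 1_{\{\pi(y)\}},\qquad|q_{y}|_{\infty}\le1.
\]

\medskip\noindent
\emph{Step 3: the field on one cell.} Fix a square $Q$ of side $S=2^{\ell}$, and put
\[
\zeta=\sum_{y\in\hat Q}\eta(y)\mathbf 1_{\{\pi(y)\}}.
\]
The values of $\zeta$ on $Q$ are independent centered Gaussians of variance at most $4\sigma^{2}$. We expand $\zeta$ in the orthonormal Haar basis of $Q$,
\[
\zeta=\bar\zeta\,\mathbf 1_{Q}+\sum_{\chi}\langle\zeta,\chi\rangle\chi,
\]
where $\bar\zeta$ is the mean. Each $\chi$ is supported on a dyadic subsquare, say of side $S'$, where it takes the values $\pm1/S'$. It sums to zero along every row or along every column. Summation by parts thus expresses $\langle\chi,u\rangle$ as a combination of differences of $u$ in one direction within that subsquare, with coefficients of modulus at most $1/2$. By \eqref{shear}, these differences are
\[
u(d+1,j)-u(d,j)=D_{1}u(d,j)\quad\text{or}\quad u(d,j+1)-u(d,j)=D_{2}u(d,j)-D_{1}u(d,j+1).
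\]
Hence $\chi=D^{\ast}q_{\chi}$ for a field $q_{\chi}$ supported on the same subsquare, with $|q_{\chi}|_{\infty}\le1$. Define
\[
q'=\sum_{y\in\hat Q\setminus Q}\eta(y)q_{y}+\sum_{\chi}\langle\zeta,\chi\rangle q_{\chi},
\qquad\text{so that}\qquad
D^{\ast}q'=\eta\mathbf 1_{\hat Q}-\bar\zeta\,\mathbf 1_{Q}.
\]

Call the cell \emph{good} if all coefficients in these two sums have modulus at most $8\sigma\ell$. There are at most $4S^{2}$ coefficients, each a centered Gaussian of variance at most $4\sigma^{2}$. So the cell fails to be good with probability at most $8S^{2}e^{-8\ell^{2}}$. A pixel lies in the support of at most $3\ell$ of the functions $\chi$. On a good cell we therefore have $|q'|_{\infty}\le C\sigma\ell^{2}$.

To correct the mean, let $\vartheta$ be a product of two tent functions on $Q$ which vanishes on the boundary pixels of $Q$, is extended by zero, and has sum one. Then $|\vartheta|\le CS^{-2}$, and $D_{k}^{\ast}\vartheta$ is supported in $Q$ with $|D_{k}^{\ast}\vartheta|\le CS^{-3}$. Set
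\[
q_{Q}=q'-\vartheta\sum_{x}q'(x)\quad\text{if the cell is good},\qquad q_{Q}=0\quad\text{otherwise}.
\]
On a good cell, $|\sum_{x}q'(x)|_{\infty}\le C\sigma\ell^{2}S^{2}$. Thus, in both cases, $q_{Q}$ has sum zero, is supported on flat pixels of $\hat Q$, and satisfies $|q_{Q}|_{\infty}\le C\sigma\ell^{2}\le C\sigma\psi$ there.

\medskip\noindent
\emph{Step 4: the remainder.} The function $R_{Q}=\eta\mathbf 1_{\hat Q}-D^{\ast}q_{Q}$ is supported in $\hat Q$. On a good cell,
\[
\|R_{Q}\|\le S|\bar\zeta|+C\sigma\ell^{2},\qquad\text{and}\qquad\EE(S\bar\zeta)^{2}\le4\sigma^{2}.
\]
Otherwise $R_{Q}=\eta\mathbf 1_{\hat Q}$. By the Cauchy--Schwarz inequality, this case contributes at most
\[
\big(\EE\|\eta\mathbf 1_{\hat Q}\|^{4}\big)^{1/2}\big(8S^{2}e^{-8\ell^{2}}\big)^{1/2}\le C\sigma^{2}S^{3}e^{-4\ell^{2}}\le C\sigma^{2}
\]
to $\EE\|R_{Q}\|^{2}$. Altogether, $\EE\|R_{Q}\|^{2}\le C\sigma^{2}\ell^{4}$.

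Finally let $\tilde q=\sum_{Q}q_{Q}$. The cells are disjoint, so $\tilde q$ has the required support, sum and pointwise bound, and
\[
\EE\|\eta-D^{\ast}\tilde q\|^{2}=\sum_{Q}\EE\|R_{Q}\|^{2}\le C\sigma^{2}\sum_{Q}\ell(Q)^{4}.
\]
Together with \eqref{squares}, this proves the lemma. \qed

\begin{thebibliography}{99}

\bibitem{BBM} A.~Barron, L.~Birg\'e, and P.~Massart, \emph{Risk bounds for model selection via penalization}, Probab. Theory Related Fields \textbf{113} (1999), 301--413.

\bibitem{Beck} A.~Beck, \emph{First-order methods in optimization}, SIAM, 2017.

\bibitem{Bellec} P.~C. Bellec, \emph{Optimal bounds for aggregation of affine estimators}, Ann. Statist. \textbf{46} (2018); arXiv:1410.0346.

\bibitem{BZ} P.~C. Bellec and C.-H. Zhang, \emph{Second order Stein: SURE for SURE and other applications in high-dimensional inference}, Ann. Statist. \textbf{49} (2021); arXiv:1811.04121.

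\bibitem{BS} M.~Sh. Birman and M.~Z. Solomyak, \emph{Piecewise-polynomial approximations of functions of the classes $W_{p}^{\alpha}$}, Math. USSR-Sb. \textbf{2} (1967), 295--317.

\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration inequalities}, Oxford University Press, 2013.

\bibitem{BKP} K.~Bredies, K.~Kunisch, and T.~Pock, \emph{Total generalized variation}, SIAM J. Imaging Sci. \textbf{3} (2010), 492--526.

\bibitem{CDS} C.~Chung, J.~C. De los Reyes, and C.-B. Sch\"onlieb, \emph{Learning optimal spatially-dependent regularization parameters in total variation image restoration}, arXiv:1603.09155.

\bibitem{DFFI} E.~Davoli, R.~Ferreira, I.~Fonseca, and J.~A. Iglesias, \emph{Dyadic partition-based training schemes for TV/TGV denoising}, arXiv:2305.07150.

\bibitem{DSV} J.~C. De los Reyes, C.-B. Sch\"onlieb, and T.~Valkonen, \emph{Bilevel parameter learning for higher-order total variation regularisation models}, J. Math. Imaging Vision \textbf{57} (2017), 1--25.

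\bibitem{DJ} D.~L. Donoho and I.~M. Johnstone, \emph{Ideal spatial adaptation by wavelet shrinkage}, Biometrika \textbf{81} (1994), 425--455.

\bibitem{HPRS} M.~Hinterm\"uller, K.~Papafitsoros, C.~N. Rautenberg, and H.~Sun, \emph{Dualization and automatic distributed parameter selection of total generalized variation via bilevel optimization}, arXiv:2002.05614.

\bibitem{HR} M.~Hinterm\"uller and C.~N. Rautenberg, \emph{Optimal selection of the regularization function in a weighted total variation model. Part I: Modelling and theory}, J. Math. Imaging Vision \textbf{59} (2017), 498--514.

\bibitem{HRWL} M.~Hinterm\"uller, C.~N. Rautenberg, T.~Wu, and A.~Langer, \emph{Optimal selection of the regularization function in a weighted total variation model. Part II: Algorithm, its analysis and numerical tests}, J. Math. Imaging Vision \textbf{59} (2017), 515--533.

\bibitem{HuRi} J.-C. H\"utter and P.~Rigollet, \emph{Optimal rates for total variation denoising}, Conference on Learning Theory, 2016; arXiv:1603.09388.

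\bibitem{Kneip} A.~Kneip, \emph{Ordered linear smoothers}, Ann. Statist. \textbf{22} (1994), 835--866.

\bibitem{OLT} N.~L. Oliveira, J.~Lei, and R.~J. Tibshirani, \emph{Unbiased risk estimation in the normal means problem via coupled bootstrap techniques}, arXiv:2111.09447.

\bibitem{OH} S.~Oymak and B.~Hassibi, \emph{Sharp MSE bounds for proximal denoising}, Found. Comput. Math. \textbf{16} (2016), 965--1029.

\bibitem{PPRV} V.~Pagliari, K.~Papafitsoros, B.~Rai\c{t}\u{a}, and A.~Vikelis, \emph{Bilevel training schemes in imaging for total-variation-type functionals with convex integrands}, arXiv:2112.10682.

\bibitem{R2R} T.~Pang, H.~Zheng, Y.~Quan, and H.~Ji, \emph{Recorrupted-to-Recorrupted: Unsupervised deep learning for image denoising}, IEEE/CVF Conference on Computer Vision and Pattern Recognition, 2021.

\bibitem{PCL} M.~Pragliola, L.~Calatroni, and A.~Lanza, \emph{Whiteness-based bilevel estimation of weighted TV parameter maps for image denoising}, arXiv:2503.07814.

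\bibitem{Tian} X.~Tian, \emph{Prediction error after model search}, Ann. Statist. \textbf{48} (2020), 763--784.

\end{thebibliography}

\end{document}
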